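# Connected Sets of Efficient Points without Strictly Positive Functionals, and the Role of Supernormal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the efficient points of a closed convex set with compact sections form a connected set, in every Hausdorff topological vector space ordered by a closed pointed convex cone. No base and no strictly positive functional is required. We then examine how far compactness can be weakened. For a closed supernormal cone in a quasi-complete barrelled locally convex space, all bounded closed convex sets have connected sets of efficient points if and only if the bounded subsets of the cone are relatively weakly compact. In a Banach space, a non-zero closed pointed convex cone has this connectedness property if and only if it has a weakly compact base. Thus, among the closed pointed convex cones of a reflexive Banach space, the property characterizes supernormality.

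**Key words.** Efficient point, connectedness, supernormal cone, well based cone, cone-bounded (cone-closed) set, reflexivity.

## 1. Introduction

Once a vector optimization problem is known to have solutions, one of the first questions about their structure is whether they form a connected set. For convex problems this question goes back to Peleg [17] and Naccache [16], and it has been studied in infinite dimensions in [9], [14], [20], [21], among others. The strongest result known to us for compact sets is due to Makarov and Rachkovski [15]. They obtain arcwise connectedness for compact convex sets, provided that the closed ordering cone admits a strictly positive continuous linear functional. Many natural cones have no such functional. One example is the cone which describes an uncountable family of criteria.

For the existence of efficient points, Isac [11] and Postolică [19] showed that neither such a functional nor compactness is needed. If the cone is closed and supernormal, boundedness and completeness suffice. Postolică also pointed out the lack of a geometrical description of the sets of efficient points in this setting. The present paper studies their connectedness.

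In Section 2 we remove the strictly positive functional from the connectedness theorem. For closed convex sets with compact sections, the theorem holds for every closed pointed convex cone in every Hausdorff topological vector space (Theorem 2.2). In Section 3 we show that, for closed supernormal cones, weak compactness of the sections gives connectedness in the initial topology. In quasi-complete barrelled spaces we determine the closed supernormal cones for which all bounded closed convex sets have connected sets of efficient points (Theorem 3.2). In Banach spaces we determine all closed pointed convex cones with this property (Theorem 3.3). They are necessarily supernormal.

For the terminology of ordered topological vector spaces we refer to [18].

## 2. Connectedness for Closed Pointed Cones and Related Topics

Let $X$ be a real Hausdorff topological vector space. Except in Remark 2.2, $K$ denotes a closed convex cone in $X$ which is pointed, that is, $K\cap(-K)=\{0\}$. We write $y\le z$ if $z-y\in K$.

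**DEFINITION 2.1.** The *section* of a set $A\subseteq X$ at $z\in A$ is $A_z=A\cap(z-K)$. A point $w\in A$ is *efficient*, in notation $w\in \mathrm{MIN}_K(A)$, if $A_w=\{w\}$. We say that $A$ has *property* (D) if every decreasing sequence in $A$ has a lower bound which belongs to $\mathrm{MIN}_K(A)$.

When $A$ is fixed, we put $E=\mathrm{MIN}_K(A)$ and $E(z)=E\cap(z-K)$. Property (D), applied to constant sequences, gives $E(z)\neq\emptyset$ for every $z\in A$. Since $K$ is pointed, we always have $\mathrm{MIN}_K(A+K)=\mathrm{MIN}_K(A)$.

**DEFINITION 2.2.** Let $A$ be convex and $w\in E$.

(i) The point $w$ is *stable* if for every neighbourhood $U$ of $w$ there is a neighbourhood $V$ of $w$ such that $E(z)\subseteq U$ for all $z\in A\cap V$.

(ii) The point $w$ is *radially stable* if, for every $a\in A$ and every neighbourhood $U$ of $w$, we have $E((1-t)w+ta)\subseteq U$ for all sufficiently small $t\ge0$.

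Every stable point is radially stable. Stability is a variant of the strict minimality studied by Bednarczuk [2]. All our positive results follow from the next theorem.

**THEOREM 2.1.** *Let $A$ be a non-empty convex set with property* (D).

(i) *If every efficient point is radially stable, then $\mathrm{MIN}_K(A)$ is connected.*

(ii) *If every efficient point is stable, then $\mathrm{MIN}_K(A)$ is also locally connected.*

(iii) *If every efficient point is stable and $\mathrm{MIN}_K(A)$ lies in a completely metrizable subset $S$ of $A$, then $\mathrm{MIN}_K(A)$ is arcwise connected.*

*Proof.* (i) Suppose that $E=E_1\cup E_2$, where $E_1$ and $E_2$ are non-empty, disjoint and open in $E$. Put
$$P_i=\{z\in A: E(z)\subseteq E_i\}\quad(i=1,2),\qquad N=A\setminus(P_1\cup P_2).$$
Then $E_i\subseteq P_i$, and $P_1\cap P_2=\emptyset$ by (D). A point $z\in A$ belongs to $N$ exactly when $E(z)$ meets both $E_1$ and $E_2$. The definition of $P_i$ and radial stability give
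$$z\in P_i,\ y\in A,\ y\le z\ \Longrightarrow\ y\in P_i, \tag{1}$$
$$w\in E_i,\ a\in A\ \Longrightarrow\ (1-t)w+ta\in P_i\ \text{ for all small } t\ge 0. \tag{2}$$

We first show that each $P_i$ meets every segment of $A$ in a closed set. Let $z\in A\setminus P_1$ and $a\in A$. There is $w\in E_2$ with $w\le z$. For small $t\ge0$, the point $(1-t)w+ta$ belongs to $P_2$ by (2), and
$$(1-t)w+ta\le(1-t)z+ta.$$
Hence $(1-t)z+ta\notin P_1$ by (1). Taking for $a$ the two ends of a segment through $z$, we obtain the assertion for $P_1$. The proof for $P_2$ is the same.

Next, let $x\in E_1$, $y\in E_2$ and $\varepsilon\in(0,1]$. We claim that
$$\text{there are } z\in N\cap[x,y] \text{ and } t\in(0,\varepsilon) \text{ with } (1-t)z+ty\in P_2. \tag{3}$$
Put $z(s)=(1-s)x+sy$, and let $s_0$ be the least $s\in[0,1]$ with $z(s)\in P_2$. It exists by the preceding paragraph. We have $s_0>0$ because $x\in P_1$, and $s_0<1$ by (2) applied to $y$. Since $z(s_0)\notin P_1$ and $P_1\cap[x,y]$ is closed, $z(s)\in N$ for all $s<s_0$ close to $s_0$. Moreover,
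$$z(s_0)=(1-t)z(s)+ty,\qquad t=\frac{s_0-s}{1-s}.$$
As $s_0<1$, this $t$ tends to zero when $s$ increases to $s_0$. This proves (3). The statement obtained by interchanging $x,P_1$ with $y,P_2$ holds by symmetry.

In particular, there is a point $z_0\in N$. Suppose that $z_{n-1}\in N$ has been chosen. Take $x\in E_1$ and $y\in E_2$ with $x,y\le z_{n-1}$. Apply (3) if $n$ is even, and its symmetric form if $n$ is odd. We obtain $z_n\in N\cap[x,y]$, $a_n\in\{x,y\}$ and $t_n\in(0,1/n)$ such that
$$(1-t_n)z_n+t_na_n\in\begin{cases}P_1,& n\text{ odd},\\ P_2,& n\text{ even}.\end{cases} \tag{4}$$
The whole segment $[x,y]$ lies in $z_{n-1}-K$. Thus $(z_n)$ is decreasing, and $a_n\le z_0$ for every $n$.

By (D), there is $w\in E$ with $w\le z_n$ for all $n$. The points $v_n=(1-t_n)w+t_na_n$ belong to $A$ and satisfy
$$v_n\le(1-t_n)z_n+t_na_n,\qquad v_n\le(1-t_n)w+t_nz_0 .$$
By the first inequality, (1) and (4), they belong alternately to $P_1$ and $P_2$. Let $i$ be the index with $w\in E_i$. By the second inequality, (1) and (2), we have $v_n\in P_i$ for all large $n$. This contradicts $P_1\cap P_2=\emptyset$.

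(ii) Let $U\subseteq X$ be open and $w\in E\cap U$. Choose $V$ as in Definition 2.2, with $V-w$ balanced. For $w'\in E\cap V$, consider the convex set
$$B=A\cap([w,w']-K).$$
We have $B_z=A_z$ for every $z\in B$. Hence $\mathrm{MIN}_K(B)=E\cap B$, and $B$ satisfies the hypotheses of (i). So $E\cap B$ is a connected set containing $w$ and $w'$. It lies in $U$, because $[w,w']\subseteq A\cap V$. Consequently, the component of $w$ in $E\cap U$ contains $E\cap V$. The components of open subsets of $E$ are therefore open.

(iii) Fix a complete metric on $S$ which defines its topology. Let $G_n$ be the union of all relatively open sets $O\subseteq S$ for which $O\cup\bigcup_{z\in O}E(z)$ has diameter less than $1/n$. Stability gives $E\subseteq G_n$. If $z$ belongs to every $G_n$, then the non-empty set $E(z)$ equals $\{z\}$, so $z\in E$. Thus $E$ is a $G_\delta$ subset of $S$, and hence is completely metrizable. It remains to recall that every connected, locally connected, complete metric space is arcwise connected ([10], Theorem 3-17). ∎

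**LEMMA 2.1.** (a) *If $A$ is non-empty, closed and convex, and all its sections are compact, then $A$ has property* (D) *and its efficient points are radially stable.*

(b) *If $S$ is non-empty and compact, and $A=S+K$ is convex, then $A$ has property* (D) *and its efficient points are stable.*

*Proof.* Every non-empty compact set has an efficient point. Indeed, its sections at the points of a chain have a common point, so Zorn's lemma applies.

Let $(z_n)$ be a decreasing sequence in $A$. The sets $A\cap(z_n-K)$ in case (a), and $S\cap(z_n-K)$ in case (b), are non-empty, compact and nested. An efficient point of their intersection is efficient for $A$. This proves (D) in both cases.

(a) Let $w\in E$, $a\in A$ and $c=(w+a)/2$. Suppose that $0\le t\le 1/2$, $y\in A$ and $y\le(1-t)w+ta$. With $\lambda=1/(2(1-t))\in[1/2,1]$, we have $\lambda y+(1-\lambda)a\in A_c$. Hence $y$ belongs to the compact set $a+[1,2](A_c-a)$, which does not depend on $t$.

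If radial stability fails for this $a$, there are an open neighbourhood $U$ of $w$, numbers $t_n\to0$ and points $y_n\in E((1-t_n)w+t_na)\setminus U$. By what precedes, $(y_n)$ has a cluster point $y$. Since $A$ and $K$ are closed, $y\in A\setminus U$ and $y\le w$. This contradicts the efficiency of $w$.

(b) Here $E=\mathrm{MIN}_K(S)\subseteq S$. If $w\in E$ is not stable, there are an open neighbourhood $U$ of $w$, a net $z_\alpha\to w$ in $A$ and points $y_\alpha\in E(z_\alpha)\setminus U$. A cluster point $y\in S\setminus U$ of $(y_\alpha)$ satisfies $y\le w$, again a contradiction. ∎

Theorem 2.1 and Lemma 2.1 give the main result of this section.

**THEOREM 2.2.** *Let $K$ be any closed pointed convex cone in a Hausdorff topological vector space.*

(a) *If $A$ is a non-empty closed convex set with compact sections, then $\mathrm{MIN}_K(A)$ is non-empty and connected.*

(b) *If $S$ is a non-empty compact set and $S+K$ is convex, then $\mathrm{MIN}_K(S)$ is non-empty, connected and locally connected. If $S$ is also metrizable, then $\mathrm{MIN}_K(S)$ is arcwise connected.*

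**COROLLARY 2.2.1.** *Let $\Omega$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $F:\Omega\to X$ be continuous and $K$-convex, that is,*
$$F((1-t)\omega+t\omega')\le(1-t)F(\omega)+tF(\omega')\qquad(\omega,\omega'\in\Omega,\ 0\le t\le1).$$
*Then the set $F^{-1}(\mathrm{MIN}_K(F(\Omega)))$ of efficient solutions is non-empty and connected.*

*Proof.* By Theorem 2.2(b), $E=\mathrm{MIN}_K(F(\Omega))$ is non-empty and connected. For $w\in E$, the fibre $F^{-1}(w)$ is convex, because $F$ is $K$-convex and $w$ is efficient. Since $\Omega$ is compact, $F$ is a closed map, and so is its restriction $F^{-1}(E)\to E$. A closed continuous surjection with connected fibres and connected range has a connected domain. ∎

**EXAMPLES.**

1. Let $X=\mathbb R^I$ with the product topology and $K=\mathbb R^I_+$. Order intervals are compact, so Theorem 2.2(a) applies to every non-empty closed convex set which has a lower bound. By Corollary 2.2.1, *the Pareto solutions for an arbitrary family of continuous convex criteria on a compact convex set form a connected set.*

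   When $I$ is uncountable, a compact convex subset of $X$ may carry no strictly increasing continuous real function at all. Consider $\{x\le0:\sum_i|x_i|\le1\}$. Every neighbourhood of zero contains all but finitely many of the points $-e_i$, where the $e_i$ are the unit vectors. Hence a continuous function takes the same value at $0$ and at $-e_i$ for all but countably many $i$.

2. In a Hausdorff locally convex space, closed convex cones are weakly closed. Hence every weakly compact convex set has a weakly connected set of efficient points. This applies, for instance, to the usual cone in the space of all bounded functions on an interval, which has no strictly positive functional (see [19], Remark 2.2).

3. Let $X=L^0$ over a probability space, with convergence in probability, and let $K=-L^0_+$. Let $A\subseteq L^0_+$ be non-empty, closed, convex and bounded in probability. Its efficient points are its maximal elements for the almost sure order, which is the order used in this example. We show that they form an arcwise connected set.

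   Every increasing sequence in $A$ converges to some $x_0\in A$. Choose $x_0\le x_1\le\cdots$ in $A$ so that $x_n$ maximizes $\mathbb E(1-e^{-x})$ on $\{x\in A:x\ge x_{n-1}\}$ to within $1/n$. The limit of $(x_n)$ is maximal. This gives (D).

   If a maximal element $w$ were not stable, we could find $\alpha>0$, $z_n\in A$ and $h_n\ge0$ such that $z_n\to w$ almost surely, $z_n+h_n\in A$ and $\mathbb P(h_n>\alpha)>\alpha$. By Lemma A1.1 of [8], suitable convex combinations of $h_n,h_{n+1},\dots$ converge almost surely to a $[0,\infty]$-valued function $h$ with $\mathbb P(h>0)>0$. The same combinations of the $z_n+h_n$ converge to $w+h$, which belongs to $A$ because $A$ is bounded and closed. This contradicts maximality. So Theorem 2.1(iii) applies with $S=A$.

**REMARK 2.1.** If $A$ is compact and convex and $K$ admits a strictly positive continuous linear functional, the theorem of [15] gives arcwise connectedness without metrizability. The point of Theorem 2.2 is that connectedness needs no such functional. We do not know whether arcwise connectedness holds when both this functional and metrizability are absent. For finitely many strictly quasiconcave criteria, where linear scalarization is unavailable for a different reason, connectedness was proved by Benoist [3].

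**REMARK 2.2.** The closedness of $K$ cannot be omitted, even in $\mathbb R^2\times\mathbb R$. Take the pointed convex cone
$$K=\{(x,s):x\in\mathbb R^2_+\setminus\{0\},\ s\in\mathbb R\}\cup\{(0,s):s\ge0\}.$$
Let $\Gamma$ be the part of the unit circle which lies in $-\mathbb R^2_+$, and let $\gamma$ be its midpoint. The convex hull of $(\Gamma\times\{0\})\cup\{(\gamma,-1)\}$ is compact. Its set of efficient points is $((\Gamma\setminus\{\gamma\})\times\{0\})\cup\{(\gamma,-1)\}$, which has three components.

## 3. Connectedness Results for Supernormal Cones

From now on, $X$ is a Hausdorff locally convex space with topological dual $X'$, and $K'=\{f\in X':f\ge0\text{ on }K\}$. For a continuous seminorm $p$, we denote by $X_p$ the completion of the normed space $X/\ker p$, and by $T_p:X\to X_p$ the canonical map.

**DEFINITION 3.1.** [11], [19]. The cone $K$ is *supernormal* if for every continuous seminorm $p$ there is $g\in X'$ with $p\le g$ on $K$. A set $A$ is *$K$-bounded* if $A\subseteq B+K$ for some bounded set $B$. It is *$K$-closed* if $A+K$ is closed.

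**DEFINITION 3.2.** The cone $K$ is *boundedly weakly compact* if all its bounded subsets are relatively weakly compact.

In Banach spaces, these are the reflexive cones of [5].

**THEOREM 3.1.** *Let $K$ be closed and supernormal. The following conclusions hold in the initial topology of $X$.*

(a) *If $A$ is a non-empty closed convex set with weakly compact sections, then $\mathrm{MIN}_K(A)$ is non-empty and connected.*

(b) *If $S$ is non-empty and weakly compact, and $S+K$ is convex, then $\mathrm{MIN}_K(S)$ is non-empty, connected and locally connected. It is arcwise connected if $X$ is a Fréchet space.*

*Proof.* Apply Lemma 2.1 in the weak topology. It gives (D), together with radial stability in case (a) and stability in case (b), for that topology. Let $p$ be a continuous seminorm, and choose $g\in X'$ with $p\le g$ on $K$. Whenever $y\le z$, we have
$$p(y-w)\le p(z-w)+g(z-y)\le p(z-w)+|g(z-w)|+|g(y-w)|.$$
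Thus either kind of stability passes from the weak topology to the initial one. The result follows from Theorem 2.1. ∎

For the converse results we use three standard facts about basic sequences in a Banach space ([1], Sections 1.3 and 1.5).

(B1) If $(x_n)$ is a normalized basic sequence with basis constant at most $\kappa$, and $2\kappa\sum_n\|x_n-y_n\|<1$, then $(y_n)$ is basic.

(B2) A bounded set which is not relatively weakly compact contains a basic sequence bounded away from zero. This combines the theorems of Eberlein–Šmulian and Kadec–Pełczyński.

(B3) If zero is in the weak closure of a subset $S$ of the unit sphere, then $S$ contains a basic sequence whose terms lie in prescribed weak neighbourhoods of zero. This is Mazur's selection procedure.

**LEMMA 3.1.** *Let $p$ be a continuous seminorm, and let $(h_j)$ be a sequence in $K$ such that $(T_ph_j)$ is a normalized basic sequence. Let $u\in X$, and let $f\in X'$ satisfy $f(h_j)\to0$. Then there are a subsequence $(k_n)$ of $(h_j)$ and numbers $m_n$, with $m_0=1$ and $m_n\ge2m_{n-1}$, such that the points*
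$$a_n=\frac1{m_n}\Big(u-\sum_{j=1}^n m_jk_j\Big)\qquad(n\ge1) \tag{5}$$
*and the closed convex cone $C$ generated by them have the following properties.*

(i) *$p(a_n+k_n)\le1/4$ for all $n$.*

(ii) *If $x\in C$ and $p(x)>0$, there are $n\ge1$ and $\tau>0$ such that $x-\tau a_n\in C$, and such that $x-\eta k_{n+1}\in C$ for all small $\eta>0$.*

(iii) *If $f(u)=1$, then $f(x)>0$ for every $x\in C$ with $p(x)>0$.*

*Proof.* Let $\kappa\ge1$ be the basis constant of $(T_ph_j)$, and put $b_0=u$. At step $n$, first set
$$m_n=2m_{n-1}+2^{n+3}\kappa\,p(b_{n-1}).$$
Then choose a term $k_n$ of $(h_j)$, later than those already chosen, with $m_n|f(k_n)|\le2^{-n-1}$. Put $b_n=b_{n-1}-m_nk_n$, so that $a_n=b_n/m_n$. We have
$$p(a_n+k_n)=p(b_{n-1})/m_n\le2^{-n-3}/\kappa.$$
This proves (i). It also shows, by (B1), that $(T_pa_n)$ is basic.

Extend the coefficient functionals of this basic sequence to $X_p$ and compose them with $T_p$. We obtain $\varphi_n\in X'$ with $\varphi_n(a_j)=\delta_{nj}$ and
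$$T_px=\sum_n\varphi_n(x)T_pa_n\qquad(x\in C).$$
The relations $\varphi_n(x)\ge0$ and $x-\varphi_n(x)a_n\in C$ hold for finite non-negative combinations of the $a_j$. By continuity they hold for all $x\in C$.

If $p(x)>0$, then $\tau=\varphi_n(x)>0$ for some $n$. Hence $x-\tau a_n\in C$, and
$$x-\tau\frac{m_{n+1}}{m_n}k_{n+1}=(x-\tau a_n)+\tau\frac{m_{n+1}}{m_n}a_{n+1}\in C.$$
Now (ii) follows from the convexity of $C$.

If $f(u)=1$, then $f(b_n)\ge1/2$ for all $n$. Thus $f\ge0$ on $C$, and (ii) gives $f(x)\ge\tau f(a_n)>0$. ∎

**THEOREM 3.2.** *Let $X$ be quasi-complete and barrelled, and let $K$ be closed and supernormal. The following statements are equivalent.*

(i) *$\mathrm{MIN}_K(A)$ is connected for every bounded closed convex set $A$.*

(ii) *$K$ is boundedly weakly compact.*

(iii) *$\mathrm{MIN}_K(A)$ is non-empty and connected for every non-empty convex $K$-bounded set $A$ which is closed or $K$-closed.*

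*If they hold and $X$ is a Fréchet space, then the sets $\mathrm{MIN}_K(A)$ in* (iii) *are locally connected and arcwise connected. If they fail, some bounded closed convex set has at least two efficient points, one of which is isolated among the efficient points even in the weak topology.*

*Proof.* (ii)⇒(iii). Replacing $A$ by $A+K$ if necessary, we may assume that $A$ is closed. Let $p$ be a continuous seminorm and let $g\in X'$ satisfy $p\le g$ on $K$. Then $g$ is bounded below on $A$, and
$$p(z-y)\le g(z)-\inf_A g\qquad(z\in A,\ y\in A_z). \tag{6}$$
Thus $z-A_z$ is a bounded closed convex subset of $K$. The sections of $A$ are therefore weakly compact, and Theorem 3.1(a) applies.

Suppose in addition that $X$ is a Fréchet space. Let $w\in E$, let $z_n\to w$ in $A$, and let $y_n\in E(z_n)$. By (6), $(z_n-y_n)$ is a bounded sequence in $K$, so it is relatively weakly compact. Each of its weak cluster points $k$ satisfies $k\in K$ and $w-k\in A$, hence $k=0$. So $z_n-y_n\to0$ weakly and, by supernormality, in $X$. Therefore $y_n\to w$, and $w$ is stable. Theorem 2.1(ii) and (iii) now apply.

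The implication (iii)⇒(i) is clear. We assume that (ii) fails and construct the announced set in three steps.

*Step 1.* We find a bounded set $H\subseteq K$ which is not relatively weakly compact, a point $u\in X$ and a functional $f\in K'$ such that one of the following holds:

(α) $H$ is the range of a sequence along which $f$ tends to zero, and $f(u)=1$;

(β) $H$ is closed and convex, $0\in H$, $f=0$, and $u\notin\lambda H-K$ for every $\lambda>0$.

Choose a bounded closed convex set $H_0\subseteq K$ which contains zero and is not weakly compact. If $\bigcup_{\lambda>0}(\lambda H_0-K)\ne X$, we have (β) with $H=H_0$.

Otherwise, the set $\Phi=\{\varphi\in K':\varphi\le1\text{ on }H_0\}$ is pointwise bounded. Since $X$ is barrelled, there is a continuous seminorm $q$ with $|\varphi|\le q$ for all $\varphi\in\Phi$. Choose $g_0\in X'$ with $q\le g_0$ on $K$. Every element of $K'$ has a positive multiple in $\Phi$. By supernormality, every continuous seminorm is therefore dominated on $K$ by a multiple of $g_0$. Hence
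$$D=\{k\in K:g_0(k)=1\}$$
is a bounded closed base of $K$. It is complete. It is not weakly compact, since $H_0\subseteq[0,\lambda]D$ for some $\lambda>0$.

James' theorem [12] states that a bounded complete convex set is weakly compact if every continuous linear functional attains its infimum on it. So some $\varphi\in X'$ does not attain its infimum $\mu$ on $D$. The functional $f=\varphi-\mu g_0$ is strictly positive on $D$ and has infimum zero there. A sequence in $D$ along which $f$ tends to zero has no weak cluster point. Taking its range as $H$, and any $u$ with $f(u)=1$, we obtain (α).

*Step 2.* For some continuous seminorm $p_0$, the set $T_{p_0}(H)$ is not relatively weakly compact. Indeed, the closed convex hull of $H$ is complete, so it is a closed convex subset of $\prod_pX_p$. If every $T_p(H)$ were relatively weakly compact, Krein's theorem would place this hull in a product of weakly compact sets, and it would be weakly compact.

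Choose $g\in X'$ with $p_0\le g$ on $K$, and put $p=(p_0+|g|)/2$. Then
$$p\le g\ \text{ on }K,\qquad |g|\le2p\ \text{ on }X. \tag{7}$$
The set $T_p(H)$ is not relatively weakly compact either, since $T_{p_0}$ factors through $T_p$. Applying (B2) and normalizing, we obtain a bounded sequence $(h_j)$ in $K$ such that $(T_ph_j)$ is normalized and basic and $f(h_j)\to0$. In case (β), all the $h_j$ belong to $cH$ for some $c>0$.

Take $k_n$, $a_n$ and $C$ from Lemma 3.1. Since $\sum_{j=1}^n m_j/m_n\le2$, formula (5) shows that the closed convex hull $Q$ of $\{0,a_1,a_2,\dots\}$ is bounded. By (7) and Lemma 3.1(i), $g(a_n)\le-1/2$. Thus $g\le0$ on $C$, and every finite non-negative combination $x=\sum t_na_n$ satisfies $\sum t_n\le-2g(x)$. Passing to limits, we get
$$x\in\lambda Q\quad\text{whenever } x\in C\text{ and }\lambda>-2g(x). \tag{8}$$
Since $Q$ is bounded, it follows that $g(x)<0$, and hence $p(x)>0$, for every $x\in C\setminus\{0\}$. It also follows that the closed convex set
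$$A=\{x\in C:g(x)\ge-1\}$$
is bounded.

*Step 3.* We show that $C\cap(-K)=\{0\}$. Let $x\in C\setminus\{0\}$. In case (α), Lemma 3.1(iii) gives $f(x)>0$, so $x\notin-K$.

In case (β), the set $[0,1]u-2cH$ is closed and convex, and it contains $Q$ by (5). By Lemma 3.1(ii) and (8), $x\in\tau a_n+\lambda Q$ for some $n$ and some $\tau,\lambda>0$. Hence $x\in\alpha u-\lambda'H$, where $\alpha\ge\tau/m_n>0$ and $\lambda'>0$. If $x$ belonged to $-K$, we would have $u\in(\lambda'/\alpha)H-K$, contrary to (β).

Thus $0\in\mathrm{MIN}_K(A)$. By Lemma 3.1(ii), no point $x\in A$ with $-1<g(x)<0$ is efficient. On the other hand, $A\subseteq\mathrm{MIN}_K(A)+K$, because $K$ is supernormal and the sections of $A$ are bounded and complete ([19], Theorem 3.2 and Remark 3.2). At an efficient point below a non-zero point of $A$, the value of $g$ is negative, hence equal to $-1$. So $g$ takes exactly the values $0$ and $-1$ on $\mathrm{MIN}_K(A)$, and it takes the value $0$ only at the origin. ∎

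**COROLLARY 3.2.1.** *A quasi-complete barrelled locally convex space is reflexive if and only if $\mathrm{MIN}_K(A)$ is connected for every closed supernormal cone $K$ and every bounded closed convex set $A$.*

*Proof.* In a reflexive space every closed convex cone is boundedly weakly compact. If the space is not reflexive, it contains a bounded set $D$ which is not relatively weakly compact. After a translation, we may assume that $g\ge1$ on $D$ for some $g\in X'$. On the closed convex cone generated by $D$ we have $p\le(\sup_Dp)\,g$ for every continuous seminorm $p$. This cone is supernormal, hence pointed, and it fails condition (ii) of Theorem 3.2. ∎

In Banach spaces, supernormality need not be assumed in advance.

**THEOREM 3.3.** *Let $K\ne\{0\}$ be a closed pointed convex cone in a Banach space $X$. The following statements are equivalent.*

(i) *$\mathrm{MIN}_K(A)$ is connected, possibly empty, for every bounded closed convex set $A$.*

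(ii) *$\mathrm{MIN}_K(A)$ is non-empty, locally connected and arcwise connected for every non-empty convex $K$-bounded set $A$ which is closed or $K$-closed.*

(iii) *$K$ is supernormal and boundedly weakly compact.*

(iv) *$K$ has a weakly compact base.*

*If they fail, some bounded closed convex set has at least two efficient points, one of which is isolated among the efficient points.*

*Proof.* If $\|\cdot\|\le g$ on $K$, then $K\cap g^{-1}(1)$ is a bounded closed base. Conversely, a functional which strictly separates zero from a weakly compact base dominates a positive multiple of the norm on $K$. These observations give (iii)⇔(iv). In view of Theorem 3.2, it remains to construct the required set when $K$ is not supernormal.

Let $S=\{k\in K:\|k\|=1\}$. We claim that zero is in the weak closure of $S$. Otherwise, some balanced weak neighbourhood $W$ of zero misses $S$. Then $\|k\|<\varepsilon$ for all $k\in K\cap\varepsilon W$ and all $\varepsilon>0$. So zero is a point of weak-to-norm continuity of the set $\{k\in K:\|k\|\le1\}$. It is also an extreme point of this set, as $K$ is pointed.

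By the theorem of Lin, Lin and Troyanski [13], an extreme point of continuity of a bounded closed convex subset of a Banach space is a denting point. Hence $0\notin\overline{\mathrm{conv}}\,S$. Some functional is therefore at least $1$ on $S$, which makes $K$ supernormal. This contradiction proves the claim.

In particular, $X$ is infinite dimensional. Choose $f\in K'\setminus\{0\}$. Since $K$ is closed and pointed, it contains no straight line. Hence there is $u\notin K$ with $f(u)=1$. By (B3), $S$ contains a basic sequence $(h_j)$ with $f(h_j)\to0$. Apply Lemma 3.1 with $p=\|\cdot\|$. Part (iii) of that lemma gives $C\cap(-K)=\{0\}$. Moreover, $a_1\notin K$, because $u=m_1(a_1+k_1)\notin K$.

Let $Y$ be the closed linear span of $C$. It is separable. Hence $Y\setminus K$ is covered by countably many open half-spaces $\{\psi_n<0\}$, where $\psi_n\in K'$ and $\|\psi_n\|=1$. We may assume that $\psi_1(a_1)<0$. For small $\varepsilon>0$, the functional
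$$g=\psi_1+\varepsilon\sum_n2^{-n}\psi_n$$
satisfies $g(a_1)<0$. It is strictly positive at every non-zero $k\in K\cap Y$, since $-k\in Y\setminus K$. Put $\delta=-g(a_1)/\|a_1\|>0$ and
$$A=\{x\in C:\|x\|\le1,\ g(x)\ge-\delta\}.$$

The origin is efficient for $A$. So is $a_1/\|a_1\|$, because it minimizes $g$ on $A\subseteq Y$. By Lemma 3.1(ii), no non-zero $x\in A$ with $\|x\|<1$ and $g(x)>-\delta$ is efficient. Thus the origin is isolated in $\mathrm{MIN}_K(A)$. ∎

**COROLLARY 3.3.1.** *A closed pointed convex cone in a reflexive Banach space is supernormal if and only if every bounded closed convex set has a connected set of efficient points.*

**REMARK 3.1.** In a reflexive Banach space, every non-empty bounded closed convex set has efficient points for every closed pointed convex cone, and by Theorem 2.2 these points form a weakly connected set. Supernormality is therefore not needed for existence in this situation. It is exactly what guarantees connectedness in norm for all such sets.

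**REMARK 3.2.** The results above decide the question for several cones in the list of examples of [19].

The usual cones of $L^p([a,b])$ and $l^p$ are not supernormal for $1<p<\infty$. For $p=1$ they are supernormal, but not boundedly weakly compact. The supernormal cone of concave functions in $C([a,b])$ which vanish at both ends is not boundedly weakly compact either. Indeed, triangular functions of height one whose peaks approach $a$ converge pointwise to a discontinuous function. For each of these cones, some bounded closed convex set has a disconnected set of efficient points.

On the other hand, the H-Fréchet spaces of [19], whose topology is defined by Hilbertian seminorms, are reflexive. In such a space, for every closed supernormal cone $K$, the efficient points of a non-empty convex $K$-bounded and $K$-closed set form an arcwise connected set.

**REMARK 3.3.** The closest predecessor of the negative part of Theorem 3.3 is the example of Daniilidis, De Bernardi and Miglierina [7]. They found a weakly compact convex subset of $l^2$ with an isolated maximal point for the usual cone. The device of cutting an unbounded convex set by a ball, so that the other efficient points are kept away from a distinguished one, comes from their example. Lemma 3.1 makes this device available for general cones.

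The use of James' theorem to obtain a strictly positive functional with infimum zero on a base is known from the study of bases of cones [4]. The application of [13] to cones is also known; see [6]. For cones with a weakly compact base, positive results on connectedness belong to the established theory based on strictly positive functionals (see [9], [15], [21]). The new content of Theorem 3.3 is the necessity of this condition for every non-zero closed pointed convex cone in a Banach space.

## References

1. Albiac, F. and Kalton, N. J. (2006), *Topics in Banach Space Theory*, Springer, New York.
2. Bednarczuk, E. M. (2002), A Note on Lower Semicontinuity of Minimal Points, *Nonlinear Anal.* **50**, 285–297.
3. Benoist, J. (1998), Connectedness of the Efficient Set for Strictly Quasiconcave Sets, *J. Optim. Theory Appl.* **96**, 627–654.
4. Casini, E. and Miglierina, E. (2010), Cones with Bounded and Unbounded Bases and Reflexivity, *Nonlinear Anal.* **72**, 2356–2366.
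5. Casini, E., Miglierina, E., Polyrakis, I. A., and Xanthos, F. (2013), Reflexive Cones, *Positivity* **17**, 911–933.
6. Daniilidis, A. (2000), Arrow–Barankin–Blackwell Theorems and Related Results in Cone Duality: A Survey, in *Optimization*, Lect. Notes Econ. Math. Syst. 481, Springer-Verlag.
7. Daniilidis, A., De Bernardi, C., and Miglierina, E. (2024), ABB Theorems: Results and Limitations in Infinite Dimensions, arXiv:2407.10509.
8. Delbaen, F. and Schachermayer, W. (1994), A General Version of the Fundamental Theorem of Asset Pricing, *Math. Ann.* **300**, 463–520.
9. Gong, X. H. (1994), Connectedness of the Efficient Solution Set of a Convex Vector Optimization in Normed Spaces, *Nonlinear Anal.* **23**, 1105–1114.
10. Hocking, J. G. and Young, G. S. (1961), *Topology*, Addison-Wesley, Reading.
11. Isac, G. (1983), Sur l'existence de l'optimum de Pareto, *Riv. Mat. Univ. Parma* (4) **9**, 303–325.
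12. James, R. C. (1964), Weakly Compact Sets, *Trans. Amer. Math. Soc.* **113**, 129–140.
13. Lin, B.-L., Lin, P.-K., and Troyanski, S. L. (1988), Characterizations of Denting Points, *Proc. Amer. Math. Soc.* **102**, 526–528.
14. Luc, D. T. (1989), *Theory of Vector Optimization*, Lect. Notes Econ. Math. Syst. 319, Springer-Verlag.
15. Makarov, E. K. and Rachkovski, N. N. (2001), Efficient Sets of Convex Compacta Are Arcwise Connected, *J. Optim. Theory Appl.* **110**, 159–172.
16. Naccache, P. H. (1978), Connectedness of the Set of Nondominated Outcomes in Multicriteria Optimization, *J. Optim. Theory Appl.* **25**, 459–467.
17. Peleg, B. (1972), Topological Properties of the Efficient Point Set, *Proc. Amer. Math. Soc.* **35**, 531–536.
18. Peressini, A. L. (1967), *Ordered Topological Vector Spaces*, Harper & Row, New York.
19. Postolică, V. (1993), New Existence Results for Efficient Points in Locally Convex Spaces Ordered by Supernormal Cones, *J. Global Optim.* **3**, 233–242.
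20. Song, W. (1995), A Note on Connectivity of Efficient Point Sets, *Arch. Math.* **65**, 540–545.
21. Zheng, X. Y. (2000), Contractibility and Connectedness of Efficient Point Sets, *J. Optim. Theory Appl.* **104**, 717–737.
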